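\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lx}{\mathcal{L}_X}
\newcommand{\ST}{\mathfrak{S}}

\begin{document}

\title[Covering a Short Sale]{Covering a Short Sale under Margin Risk and Recall Risk: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60G40; Secondary: 91G80, 60J60}
\keywords{Short selling; Margin risk; Recall risk; Optimal stopping; Verification}

\begin{abstract}
A short seller can be forced out of a position by running out of collateral or by having the borrowed stock recalled. Glover and Hulley found the optimal time to cover under both risks, when the stock price is a geometric Brownian motion, recall occurs at an independent exponential time, and the stock loan pays no rebate. We give a short proof of their theorem, for every drift rate and every non-negative discount rate. We express the expected profit through an affine cost of waiting, postpone any close-out made while that cost is negative, and bound the result by a smooth function chosen to suit the initial price. The inequalities required of this function can be read off from one explicit integral. The proof uses the classical It\^o formula, and needs no local time, maximum principle or general theory of optimal stopping.
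\end{abstract}

\maketitle

\section{Introduction}
\label{Sec1}
A trader who sells borrowed stock must eventually buy it back, and the timing is not entirely his to choose. If the price rises far enough, the margin calls use up his collateral and the position is liquidated. The lender may also demand the stock back. These hazards are known as margin risk and recall risk, and the trader must weigh them against the gain from waiting for a lower price.

\citet{GH19} modelled this decision for a stock that follows a geometric Brownian motion, with a knock-out barrier for margin risk, an independent exponential time for recall risk, and no rebate on the loan. Their main result (Theorem~4.3) solves the resulting optimal stopping problem in seven parameter regimes.\footnote{All reference numbers and comparisons pertain to the 2019 preprint. We have not examined the proofs in the journal version \citep{GH22}.} Depending on the regime, the trader should cover at once, cover when the price first falls to a certain threshold, or never cover voluntarily. The proof assembles a candidate value function from pieces, and applies the maximum principle twice to show that it dominates the payoff. Because the candidate is not twice differentiable at the threshold, it is verified with the local time-space formula of \citet{Pes05} and a representation theorem for Dirichlet problems. The case in which the trader never covers requires a strong Markov calculation and a second domination lemma.

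We prove the whole theorem without these steps. Holding the position costs the trader an amount $q(x)$ per unit time when the price is $x$, where $q$ is affine. In six of the seven regimes $q$ does not change sign below the barrier, and the optimal policy is evident. In the remaining regime we make two observations. First, any strategy can be improved, path by path, by postponing the close-out until $q$ is non-negative or the barrier is reached. A comparison function therefore has to dominate the payoff only at those prices, where domination follows from the sign of an integrand and the definition of the threshold. Second, the comparison function may depend on the initial price. It can then be a smooth solution of a single linear equation, and nothing has to be pasted together before It\^o's formula is applied.

Each ingredient has a history. It is classical that one should not stop where waiting is locally profitable \citep[see][Section~10.1]{Oks03}. Bounding the reward by a martingale suited to the starting point is the idea of \citet{BL97}, developed by \citet{CI11} and \citet{Chr14}. The passage to an integral criterion is also standard \citep[see e.g.][Section~2.1]{RU08}. The closest work to ours is that of \citet{GNO17}, whose equation~(22) gives the functions that we use for comparison. Our threshold is a root of the same function $H$ as in \citet{GH19}, who also computed its derivative.

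Our contribution is to combine these ideas so that the laborious parts of the verification disappear. Those parts are still present in the general treatments nearest to this problem. \citet{GNO17} identify continuation intervals through the non-negativity of their functions on the entire state space. \citet[Lemmas~2.5--2.7]{RU08} establish non-negativity by examining local extrema, and then use the It\^o--Tanaka and occupation times formulae. \citet{CM14} obtain a threshold from a single sign change, for diffusions without absorbing boundaries, but rely on Dynkin's characterisation of the value and the Riesz representation of excessive functions. We use none of these results.

Section~\ref{Sec2} sets out the model. Section~\ref{Sec3} introduces the cost of waiting and sorts the parameters by its sign. Section~\ref{Sec4} constructs the comparison functions and proves the main result, Theorem~\ref{thm:Main}. Section~\ref{Sec5} specialises it to a newly opened position.

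\section{The Close-Out Decision as an Optimal Stopping Problem}
\label{Sec2}
\subsection{The stock price}
Let $B$ be a Brownian motion with respect to a filtration $(\mathscr{F}_t)_{t\geq 0}$ satisfying the usual conditions. Given $\mu\in\mathbb{R}$ and $\sigma>0$, the stock price obeys
\begin{equation*}
\dd X_t=\mu X_t\,\dd t+\sigma X_t\,\dd B_t,
\end{equation*}
and $\E_x$ denotes expectation when $X_0=x>0$. The paths of $X$ are continuous and strictly positive, and its generator is $\Lx u(x):=\frac{1}{2}\sigma^2x^2u''(x)+\mu xu'(x)$. We write $\ST$ for the set of all stopping times, finite or not, and put
\begin{equation*}
\hat{\tau}_z:=\inf\{t\geq 0\,|\,X_t\geq z\}
\qquad\text{and}\qquad
\check{\tau}_z:=\inf\{t\geq 0\,|\,X_t\leq z\},
\end{equation*}
for all $z\geq 0$, with $\inf\emptyset:=\infty$. In particular, $\check{\tau}_0=\infty$.

\subsection{The short seller's objective}
Fix a sale price $\kappa>0$, a collateral budget $c\geq 0$, a discount rate $r\geq 0$ and a recall intensity $\lambda>0$, and abbreviate
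\begin{equation*}
b:=\kappa+c\qquad\text{and}\qquad\alpha:=\lambda+r>0.
\end{equation*}
The collateral runs out at time $\hat{\tau}_b$. The stock is recalled at a time $\rho$ that is exponentially distributed with rate $\lambda$ and independent of $\mathscr{F}_\infty$. Problem~(3.1) of \citet{GH19} is to find
\begin{equation}
\label{eq:Problem}
\widetilde{V}(x):=\sup_{\tau\in\ST}J(x,\tau),
\qquad\text{where}\qquad
J(x,\tau):=\E_x\Bigl(\e^{-r(\tau\wedge\hat{\tau}_b\wedge\rho)}\bigl(\kappa-X_{\tau\wedge\hat{\tau}_b\wedge\rho}\bigr)\Bigr),
\end{equation}
for all $x\in(0,\infty)$, along with a stopping time that attains the supremum.

\section{The Cost of Waiting}
\label{Sec3}
\subsection{Two applications of It\^o's formula}
A trader who waits forgoes interest on his profit $\kappa-x$ and suffers the drift of the stock price. He therefore incurs costs at the rate
\begin{equation*}
q(x):=r(\kappa-x)+\mu x.
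\end{equation*}
The following lemma makes this precise, and contains all the stochastic calculus we need.

\begin{lemma}
\label{lem:Ito}
Let $x\in(0,b)$ and $\tau\in\ST$, and put $\theta:=\tau\wedge\hat{\tau}_b$. Then
\begin{equation}
\label{eq:Cost}
J(x,\tau)=\kappa-x-\E_x\biggl(\int_0^\theta\e^{-\alpha s}q(X_s)\,\dd s\biggr).
\end{equation}
If $U\in C^2(0,\infty)$ satisfies $\Lx U-\alpha U=q$ and is bounded below on $(0,b]$, then
\begin{equation}
\label{eq:Bound}
J(x,\tau)\leq\kappa-x+U(x)-\E_x\bigl(\mathbf{1}_{\{\theta<\infty\}}\e^{-\alpha\theta}U(X_\theta)\bigr),
\end{equation}
with equality if the process $(U(X_{t\wedge\theta}))_{t\geq 0}$ is bounded.
\end{lemma}
\begin{proof}
Since $0<X\leq b$ up to time $\theta$, It\^o's formula gives
\begin{equation*}
\E_x\bigl(\e^{-r(\theta\wedge t)}(\kappa-X_{\theta\wedge t})\bigr)=\kappa-x-\E_x\biggl(\int_0^{\theta\wedge t}\e^{-rs}q(X_s)\,\dd s\biggr),
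\end{equation*}
for all $t\geq 0$. Integrate against $\lambda\e^{-\lambda t}\,\dd t$. The left-hand side becomes $J(x,\tau)$, by the independence of $\rho$, and Fubini's theorem yields \eqref{eq:Cost}.

Next, let $\theta_n:=\theta\wedge n\wedge\check{\tau}_{1/n}$, for all integers $n>1/x$, so that $\theta_n\uparrow\theta$. The price stays in $[1/n,b]$ up to the bounded time $\theta_n$, so It\^o's formula gives
\begin{equation*}
\E_x\biggl(\int_0^{\theta_n}\e^{-\alpha s}q(X_s)\,\dd s\biggr)=\E_x\bigl(\e^{-\alpha\theta_n}U(X_{\theta_n})\bigr)-U(x).
\end{equation*}
The left-hand side converges to the expectation in \eqref{eq:Cost}, because $q$ is bounded on $(0,b]$ and $\alpha>0$. On $\{\theta<\infty\}$ we have $\theta_n=\theta$ for large $n$, while $\e^{-\alpha\theta_n}\to 0$ on $\{\theta=\infty\}$. Fatou's lemma, applied on the right, now gives \eqref{eq:Bound}. In the bounded case, dominated convergence gives equality.
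\end{proof}

\subsection{Sorting the parameters}
The function $q$ is affine, with $q(0)=r\kappa\geq 0$ and $q(b)=\mu b-rc$. Exactly one of the following regimes therefore applies.
\begin{enumerate}[label=(\Roman*)]
\item
$\mu<rc/b$ and $r>0$. Then $\mu<r$, and $q$ is positive to the left and negative to the right of the point $\bar{z}:=r\kappa/(r-\mu)\in(0,b)$.
\item
$\mu<0$ and $r=0$. Then $q<0$ on $(0,b]$.
\item
$\mu\geq rc/b$. Then $q\geq 0$ on $(0,b]$.
\end{enumerate}
Regime~(I) is case~(a) of \citet[Theorem~4.3]{GH19}, Regime~(II) is case~(e), and Regime~(III) is the union of cases~(b), (c), (d), (f) and~(g).

\section{Construction and Verification of the Solution}
\label{Sec4}
\subsection{Constructing the comparison functions}
The solutions of $\Lx u=\alpha u$ are the linear combinations of
\begin{equation*}
\phi(x):=x^{\gamma_-}\qquad\text{and}\qquad\psi(x):=x^{\gamma_+},
\qquad\text{where}\qquad
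\gamma_\pm:=-\nu\pm\sqrt{\nu^2+2\alpha/\sigma^2}
\end{equation*}
and $\nu:=\mu/\sigma^2-1/2$. Note that $\gamma_-<0<\gamma_+$. Define
\begin{equation}
\label{eq:U}
k(x):=\frac{2\bigl(\psi(x)-\phi(x)\bigr)}{\sigma^2(\gamma_+-\gamma_-)}
\qquad\text{and}\qquad
U_z(x):=\int_z^xk(x/y)\,q(y)\,\frac{\dd y}{y},
\end{equation}
for all $x,z\in(0,\infty)$. This is the variation of constants formula. Indeed, $x\mapsto k(x/y)$ solves the homogeneous equation, while $k(1)=0$ and $k'(1)=2/\sigma^2$, so differentiating twice shows that
\begin{equation*}
\Lx U_z-\alpha U_z=q\quad\text{on $(0,\infty)$}
\qquad\text{and}\qquad
U_z(z)=U_z'(z)=0.
\end{equation*}
Moreover, $k(x/y)$ has the sign of $x-y$, so that
\begin{equation}
\label{eq:Sign}
U_z(x)=\int_{x\wedge z}^{x\vee z}|k(x/y)|\,q(y)\,\frac{\dd y}{y},
\end{equation}
for all $x,z\in(0,\infty)$. The optimal threshold is found by making $U_z$ vanish at the barrier.

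\begin{proposition}
\label{prop:Root}
In Regime~\textup{(I)}, the function $H(z):=U_z(b)$ has exactly one root $z_0\in(0,\infty)\setminus\{b\}$, and $z_0<\bar{z}$. Furthermore, $U_z\geq 0$ on $(0,\bar{z}]\cup\{b\}$, for all $z\in(0,z_0]$.
\end{proposition}
\begin{proof}
If $z\geq\bar{z}$ and $z\neq b$, then $q<0$ strictly between $z$ and $b$, so $H(z)<0$ by \eqref{eq:Sign}. On $(0,\bar{z})$ we have $H'(z)=-k(b/z)q(z)/z<0$. Also, $H(0+)=\infty$, because $k(b/y)q(y)\to\infty$ as $y\downarrow 0$ and $1/y$ is not integrable at the origin. This gives the unique root $z_0<\bar{z}$, and shows that $U_z(b)\geq 0$ for $z\leq z_0$. Finally, \eqref{eq:Sign} gives $U_z(x)\geq 0$ whenever $x,z\leq\bar{z}$.
\end{proof}

\subsection{Recovering the free-boundary equation}
This subsection plays no part in proving optimality. It shows that our threshold and value agree with the formulae of \citet{GH19}. In Regime~(I), set
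\begin{equation*}
\widehat{v}(x):=\frac{\lambda\kappa}{\alpha}-\frac{\lambda x}{\alpha-\mu}
\qquad\text{and}\qquad
D(x,y):=\phi(x)\psi(y)-\phi(y)\psi(x).
\end{equation*}
Their formula~(3.4), written for an arbitrary threshold $z\neq b$, is
\begin{equation}
\label{eq:W}
W_z(x):=\bigl(\kappa-z-\widehat{v}(z)\bigr)\frac{D(b,x)}{D(b,z)}+\bigl(c+\widehat{v}(b)\bigr)\frac{D(z,x)}{D(b,z)}+\widehat{v}(x),
\end{equation}
and their free-boundary equation~(3.5) is
\begin{equation}
\label{eq:FreeBnd}
W_z'(z)=-1,
\end{equation}
where the prime denotes differentiation in $x$. Since $\Lx\widehat{v}(x)-\alpha\widehat{v}(x)=-\lambda(\kappa-x)$, the function $W_z(x)-(\kappa-x)$ solves $\Lx u-\alpha u=q$, and by inspection it vanishes at $z$ and $b$. It therefore differs from $U_z(x)$ by a homogeneous solution vanishing at $z$, that is, by a multiple of $k(x/z)$. Evaluating at $b$ identifies the multiple, whence
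\begin{equation*}
W_z(x)=\kappa-x+U_z(x)-H(z)\frac{k(x/z)}{k(b/z)},
\end{equation*}
for all $x\in(0,\infty)$. As $U_z'(z)=0$ and $k'(1)\neq 0$, equation \eqref{eq:FreeBnd} is equivalent to $H(z)=0$. Thus $z_0$ is its unique solution, and $W_{z_0}(x)=\kappa-x+U_{z_0}(x)$.

\subsection{Verifying optimality}
We can now prove Theorem~4.3 of \citet{GH19}, with its seven cases grouped as in Section~\ref{Sec3}.

\begin{theorem}
\label{thm:Main}
Let $\mu\in\mathbb{R}$, $\sigma,\lambda,\kappa>0$ and $r,c\geq 0$, and let $b=\kappa+c$. For every initial price, the stopping time $\check{\tau}_{z_*}$ is optimal for Problem~\eqref{eq:Problem}. The value function is continuous on $(0,\infty)$, twice continuously differentiable on $(z_*,b)$, and equal to $\kappa-x$ outside $(z_*,b)$. The threshold $z_*$ and the remaining values are as follows.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item
If $\mu<rc/b$ and $r>0$, then $z_*\in(0,r\kappa/(r-\mu))\subset(0,b)$ is the unique solution to \eqref{eq:FreeBnd}, and
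\begin{equation*}
\widetilde{V}(x)=\kappa-x+U_{z_*}(x)=W_{z_*}(x),
\end{equation*}
for all $x\in(z_*,b)$, where $U_{z_*}$ and $W_{z_*}$ are given by \eqref{eq:U} and \eqref{eq:W}.
\item
If $\mu<0$ and $r=0$, then $z_*=0$ and
\begin{equation}
\label{eq:Never}
\widetilde{V}(x)=\kappa-\frac{\lambda x}{\lambda-\mu}+\frac{\mu b}{\lambda-\mu}\frac{\psi(x)}{\psi(b)},
\end{equation}
for all $x\in(0,b)$.
\item
If $\mu\geq rc/b$, then $z_*=b$ and $\widetilde{V}(x)=\kappa-x$, for all $x\in(0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $x\geq b$, then $\hat{\tau}_b=0$ and every stopping time yields $\kappa-x$. So fix $x\in(0,b)$.

\medskip\noindent
(I):~Let $z_*:=z_0$, which is the unique solution to \eqref{eq:FreeBnd}, and put $z:=x\wedge z_*$. By Proposition~\ref{prop:Root}, $U_z\geq 0$ on $(0,\bar{z}]\cup\{b\}$. Being continuous on $[\bar{z},b]$, the function $U_z$ is thus bounded below on $(0,b]$. Given $\tau\in\ST$, postpone it to the stopping time
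\begin{equation*}
\tau':=\inf\{t\geq\tau\,|\,X_t\leq\bar{z}\}.
\end{equation*}
For $\tau\wedge\hat{\tau}_b<t<\tau'\wedge\hat{\tau}_b$ we have $X_t>\bar{z}$, and hence $q(X_t)<0$. At time $\tau'\wedge\hat{\tau}_b$, if it is finite, the price lies in $(0,\bar{z}]\cup\{b\}$, where $U_z\geq 0$. Applying first \eqref{eq:Cost} and then \eqref{eq:Bound}, we get
\begin{equation*}
J(x,\tau)\leq J(x,\tau')\leq\kappa-x+U_z(x).
\end{equation*}
The stopping time $\check{\tau}_{z_*}$ attains this bound. If $x\leq z_*$, that is because $\check{\tau}_{z_*}=0$ and $U_z(x)=U_x(x)=0$. If $x>z_*$, the price stays in $[z_*,b]$ up to time $\check{\tau}_{z_*}\wedge\hat{\tau}_b$, and $U_z=U_{z_*}$ vanishes at both ends of that interval. Then \eqref{eq:Bound} is an equality whose last term is zero.

\medskip\noindent
(II):~Since $q<0$ on $(0,b]$, it follows from \eqref{eq:Cost} that $\check{\tau}_0=\infty$ is optimal. Here $\alpha=\lambda$ and $q(y)=\mu y$, so the function
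\begin{equation*}
U(y):=\frac{\mu}{\lambda-\mu}\biggl(b\,\frac{\psi(y)}{\psi(b)}-y\biggr)
\end{equation*}
solves $\Lx U-\alpha U=q$. It is bounded on $(0,b]$ and vanishes at $b$. The equality case of \eqref{eq:Bound} gives $J(x,\infty)=\kappa-x+U(x)$, which is \eqref{eq:Never}.

\medskip\noindent
(III):~Since $q\geq 0$ on $(0,b]$, it follows from \eqref{eq:Cost} that $\check{\tau}_b=0$ is optimal, with value $\kappa-x$.

\medskip
The regularity assertions hold because the expressions in (I) and (II) are smooth, and agree with $\kappa-x$ at each positive end-point of $(z_*,b)$.
\end{proof}

\section{The Value of a New Short Position}
\label{Sec5}
For a position opened at time zero, the sale price is the initial stock price. Its value, which is the subject of Problem~(2.9) of \citet{GH19}, is therefore $V(x)=\widetilde{V}(x)|_{\kappa=x}$, and Theorem~\ref{thm:Main} applies with $b=x+c$. If $r>0$ and $\mu<rc/(x+c)$, the trader covers as soon as the price is at or below the corresponding threshold $z_*$, and
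\begin{equation*}
V(x)=\int_{x\wedge z_*}^xk(x/y)\bigl(r(x-y)+\mu y\bigr)\frac{\dd y}{y}.
\end{equation*}
If $r=0$ and $\mu<0$, he holds the position until he is forced out, and
\begin{equation*}
V(x)=\frac{\mu}{\lambda-\mu}\biggl((x+c)\frac{\psi(x)}{\psi(x+c)}-x\biggr).
\end{equation*}
In all other cases it is optimal to cover immediately, and $V(x)=0$.

\end{document}
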